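# Discriminative Optimization: Limits of Higher-Order Features for Robust Location Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminative Optimization (DO) learns a sequence of linear update maps by greedy least squares. Its standard features are averages over single residuals. We ask how much robustness it can gain from features of *order* $k$, which average an arbitrary bounded function of $k$ residuals. The task is to locate a $d$-dimensional standard Gaussian from a distribution within total variation distance $\epsilon$ of it, where $d^{-1/2}\le\epsilon\le1/5$. Errors are squared up to distance $\sqrt d$ and counted linearly beyond it. For the best feature and the worst training set, the limiting training error is $\Theta(\epsilon^2d)$ at order one and $\Theta(\epsilon^2\sqrt d)$ at every fixed order $k\ge2$. More generally, it is $\Omega(\epsilon^2\sqrt d/k)$ for any number of features and maps. The optimal error $\Theta(\epsilon^2)$ therefore requires order $\Omega(\sqrt d)$, and we show that order $10d+1$ suffices. The lower bound comes from a random instance whose ground truth is exactly uncorrelated with every function of $k$ data points.

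**Index Terms.** Optimization, iterative methods, supervised learning, robust estimation, lower bounds.

## 1 Introduction

Estimation problems in computer vision must cope with outliers and missing data. The usual remedy is a robust penalty on the residuals, which has to be chosen by hand. Vongkulbhisal, De la Torre, and Costeira [1] proposed Discriminative Optimization (DO) to avoid this choice. DO regresses the required parameter update on a feature vector, applies the update, and repeats. Its training error strictly decreases if some linear image of the feature is strictly monotone at the ground truth. The feature designed in [1, Sec. 5] is a histogram of residuals, which lets DO imitate the gradient of an unknown penalty.

A histogram treats each residual separately. It is natural to enrich it with functions of pairs, triples, or larger groups of residuals, which can recognize that outliers agree with one another. Nonlinear regressors are also suggested in [1], and polynomial regressors on the histogram are a special case of this enrichment. How far can such changes improve DO?

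We study this question for the first experiment of [1], estimating a location, in dimension $d$. Each instance is a standard Gaussian cloud in which a fraction $\epsilon\in[d^{-1/2},1/5]$ of the mass may be removed and replaced by outliers. The best possible squared error is of order $\epsilon^2$, independently of $d$. We obtain three results on the worst-case limiting training error of DO.

*(i) Pairs help.* The best single-residual features have error $\Theta(\epsilon^2d)$. An explicit feature of pairs, with $2d$ entries, reduces this to $O(\epsilon^2\sqrt d)$.

*(ii) No fixed order improves on pairs by more than a constant factor.* Every feature of order $k$ has a training set with error $\Omega(\epsilon^2\sqrt d/k)$ on which DO never moves. This is our main result.

*(iii) The order needed for error $O(\epsilon^2)$ is polynomial in $d$.* It lies between $\Omega(\sqrt d)$ and $10d+1$.

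The construction behind (ii) uses outliers that are heavily repeated copies of ordinary points. The ground truth is then shifted by a small signed combination of these points. With suitable masses and signs, the shift cancels all correlation between the ground truth and any $k$ observations.

## 2 Related Works

### 2.1 Learning update directions

DO builds on cascaded pose regression [2] and the supervised descent method [3]. A later variant [4] again proves a decrease of the training error under monotonicity at a point. Fahy et al. [5] prove convergence of greedily learned preconditioners when the cost function is given. These works give sufficient conditions for progress. We bound the accuracy that any feature of a given order can guarantee.

### 2.2 Robust estimation in high dimension

Minimum distance estimators locate a perturbed Gaussian to within $O(\epsilon)$ [6]. For $\epsilon$ below an absolute constant, accuracy $O(\epsilon\sqrt{\log(1/\epsilon)})$ is attainable with high probability in polynomial time [7]. In contrast, a bias of order $\epsilon\sqrt d$ is known for locally linear estimators [8] and for the geometric median [9]. Our order-one result is the counterpart of this known rate for DO.

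The scale $d^{1/4}$ appears in distance-based clustering [10] and in robust mean testing [11]. Testing bounds limit what a few samples can detect with constant advantage. An arbitrarily small correlation already makes DO move, so our lower bound needs exact cancellation.

### 2.3 Low-order statistics

Our notion of order parallels that of Minsky and Papert [12], and samplewise degree in [13]. Schramm and Wein [14] developed lower bounds for estimation by low-degree polynomials. Moment matching gives statistical query lower bounds for robust mean estimation at dimension-free accuracies [15].

Closest to our construction, Jia and Vijayaraghavan [16] give a tractable testing problem in robust subspace recovery whose moments match exactly up to degree about $\sqrt{\log d/\log\log d}$. They also bound its low-degree advantage at polynomial degrees, for a specified sample size. Our cancellation concerns estimation. It is exact for arbitrary functions of up to $\sqrt d$ points and holds for every sample size.

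The proof uses several classical ideas: convex duality, symmetrization [12], and bounding a polynomial by its values on a grid [17]. Lemma 2 is a bounded substitute for an identity that Poisson processes satisfy through Mecke's formula [18].

## 3 DO for Robust Location Estimation

Throughout, $d^{-1/2}\le\epsilon\le1/5$, so that $d\ge25$. The letters $c,C$ denote positive absolute constants whose values may change.

### 3.1 Instances and features

Let $\gamma_{\mathbf z}=\mathcal N(\mathbf z,\mathbf I_d)$ and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

**Definition 1** (Instance). An *$\epsilon$-instance* is a pair $(\mathbf x_*,\mu)$, where $\mathbf x_*\in\mathbb R^d$ and $\mu$ is a probability measure with $\mathrm{TV}(\mu,\gamma_{\mathbf x_*})\le\epsilon$. It is *strict* if the inequality is strict.

Representing the data by a measure removes sampling noise, so all error is due to the perturbation.

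**Definition 2** (Order). A *feature of order $k$* has the form
$$\mathbf h(\mathbf x)=\int\boldsymbol\phi(\mathbf x;\mathbf y_1,\dots,\mathbf y_k)\,d\mu^{\otimes k}\in\mathbb R^f .$$
Here $f$ is any finite number, and $\boldsymbol\phi(\mathbf x;\cdot)$ is bounded and measurable for each $\mathbf x$. The same $\boldsymbol\phi$ is used for all instances.

Features of order $k$ include those of lower order. For the residuals $\mathbf x-\mathbf y$, the histogram of [1, Sec. 5] has order one for any number of bins. Polynomial regression of degree $k$ on that histogram is linear regression on a feature of order $k$.

### 3.2 Learning the maps

A training set consists of finitely many $\epsilon$-instances $(\mathbf x_*^{(i)},\mu^{(i)})$, $i=1,\dots,N$, with initial points $\mathbf x_0^{(i)}$. Fix a ridge parameter $\lambda\ge0$. DO [1] computes
$$\mathbf D_{t+1}\in\arg\min_{\mathbf D}\frac1N\sum_{i}\big\|\mathbf x_*^{(i)}-\mathbf x_t^{(i)}+\mathbf D\mathbf h^{(i)}(\mathbf x_t^{(i)})\big\|^2+\lambda\|\mathbf D\|_F^2 \tag{1}$$
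and sets $\mathbf x^{(i)}_{t+1}=\mathbf x^{(i)}_t-\mathbf D_{t+1}\mathbf h^{(i)}(\mathbf x^{(i)}_t)$.

Let $E_t$ be the mean squared training error. We report the error as
$$L_t=\frac1N\sum_i\ell(\mathbf x^{(i)}_t-\mathbf x^{(i)}_*),\qquad \ell(\mathbf e)=\min\{\|\mathbf e\|^2,\sqrt d\,\|\mathbf e\|\}.$$
Thus $\ell$ is the squared error within the radius $\sqrt d$ of the clean cloud. Since $L_t\le E_t$, our lower bounds also hold for $E_t$. The best guarantee available at order $k$ is
$$\mathcal E_k=\inf_{\text{features of order }k}\ \ \sup_{\text{training sets}}\ \ \limsup_{t\to\infty}L_t .$$

## 4 Theoretical Analysis

This section states the main theorem and the tools behind it. All proofs are in the appendix.

### 4.1 Limiting training error

**Theorem 1 (Training error at order $k$).** *Let $d^{-1/2}\le\epsilon\le1/5$ and $\lambda\ge0$. Then*

*(i) $c\,\epsilon^2d\le\mathcal E_1\le C\epsilon^2d$;*

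*(ii) for $2\le k\le10d$,*
$$c\,\epsilon^2\Big(1+\frac{\sqrt d}{k}\Big)\le\mathcal E_k\le C\min\Big\{\epsilon^2\sqrt d,\ \sqrt{d/k}\Big\};$$

*(iii) for $k>10d$, $c\,\epsilon^2\le\mathcal E_k\le C\epsilon^2$.*

For each fixed $k$, the dependence on both $\epsilon$ and $d$ is sharp. The exponent of $d$ drops from $1$ to $1/2$ at $k=2$ and stays there for all $k=d^{o(1)}$.

### 4.2 Instances on which DO cannot move

**Definition 3** (Blindness). A random $\epsilon$-instance with $\mathbb E\|\mathbf x_*\|^2<\infty$ is *$k$-blind* if
$$\mathbb E\Big[\mathbf x_*\int\phi\,d\mu^{\otimes k}\Big]=\mathbf 0$$
for every bounded measurable scalar function $\phi$. Equivalently, $\mathbb E[\mathbf x_*\mid\mathbf y_1,\dots,\mathbf y_k]=\mathbf 0$ when the $\mathbf y_j$ are drawn independently from $\mu$.

**Proposition 1** (Blindness stops DO). *Suppose a $k$-blind random instance is almost surely strict. Then every feature of order $k$ has a training set on which $\mathbf x^{(i)}_t=\mathbf 0$ for all $i$ and $t$, with $L_0$ arbitrarily close to $\mathbb E\,\ell(\mathbf x_*)$. In particular, $\mathcal E_k\ge\mathbb E\,\ell(\mathbf x_*)$.*

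**Theorem 2 (Blind instances with a distant ground truth).** *There is an absolute constant $d_0$ with the following property. If $d\ge d_0$, $d^{-1/2}\le\epsilon\le1/5$, and $1\le k\le\sqrt d$, then there is an almost surely strict, $k$-blind random $\epsilon$-instance with*
$$\Pr\Big[\|\mathbf x_*\|^2\ge\frac{\epsilon^2\sqrt d}{8400\,k}\Big]\ge1-\mathrm e^{-d/20}.$$

This distribution does not depend on the feature, and it also gives a statement about finite data. Draw any number $J$ of points from $\mu$. Let $\hat{\mathbf x}$ be a sum of square-integrable functions, each depending on at most $k$ of the points. By blindness the cross term vanishes, so
$$\mathbb E\|\hat{\mathbf x}-\mathbf x_*\|^2=\mathbb E\|\mathbf x_*\|^2+\mathbb E\|\hat{\mathbf x}\|^2 .$$
No such estimator improves on the constant $\mathbf 0$. Yet for small fixed $\epsilon$ and $k=o(\sqrt d)$, the polynomial-time method of [7] recovers $\mathbf x_*$ with vanishing relative error, with high probability.

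### 4.3 Relation to monotonicity at a point

The same $\mu$ can occur with different ground truths, so strict monotonicity at $\mathbf x_*$ cannot hold for all $\epsilon$-instances. For upper bounds we use a relaxed condition, together with the comparison argument of [1, Thm. 1].

**Proposition 2** (Monotonicity up to a threshold). *Let $\mathbf h^{(i)}$ be arbitrary feature functions. Suppose there are $\hat{\mathbf D}$, $\kappa>0$, $H>0$, and $\bar L$ such that, for all $i$ and $\mathbf x$, with $\mathbf e=\mathbf x-\mathbf x_*^{(i)}$,*
$$\mathbf e^\top\hat{\mathbf D}\mathbf h^{(i)}(\mathbf x)\ge\kappa\,(\ell(\mathbf e)-\bar L),\qquad\|\hat{\mathbf D}\mathbf h^{(i)}(\mathbf x)\|^2\le H. \tag{2}$$
*Then $\sum_{t\ge0}(L_t-\bar L)_+^2\le E_0(H+\lambda\|\hat{\mathbf D}\|_F^2)/\kappa^2$. In particular, $\limsup_tL_t\le\bar L$.*

## 5 Designing $\mathbf h$

Write $\mathbf u=\mathbf x-\mathbf y$ for a residual and $\hat{\mathbf u}=\mathbf u/\|\mathbf u\|$, with $\hat{\mathbf 0}=\mathbf 0$ and $\operatorname{sgn}0=0$. In this section, $\mu$ denotes the law of the residual. Define
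$$T(\mathbf w)=\int\operatorname{sgn}(\mathbf w^\top\mathbf u)\,d\mu(\mathbf u).$$
This is a robust one-dimensional measurement of the error along $\mathbf w$.

### 5.1 $\mathbf h$ from pairs of residuals

Let
$$\mathbf h_1(\mathbf x)=\int\hat{\mathbf u}\,d\mu(\mathbf u),\qquad\mathbf h_2(\mathbf x)=\int\hat{\mathbf u}\,T(\mathbf u)\,d\mu(\mathbf u).$$
The feature $\mathbf h_1$ has order one and is the gradient used by the geometric median. The feature $\mathbf h_2$ has order two: each point proposes a direction, and the data vote on whether to move along it. Outliers that pull the estimate too far are outvoted in their own direction.

**Theorem 3 (Features of order one and two).** *Let $d^{-1/2}\le\epsilon\le1/5$, and take any training set.*

*(i) With $\mathbf h=\mathbf h_1$, we have $\limsup_tL_t\le C\epsilon^2d$.*

*(ii) With $\mathbf h=(\mathbf h_1,\mathbf h_2)\in\mathbb R^{2d}$, we have $L_t\le C\epsilon^2\sqrt d$ for all but at most $CE_0(1+\lambda d)/\epsilon^6$ values of $t$. This remains true if each $\mathbf h^{(i)}(\mathbf x)$ is computed with error at most $c\,\epsilon^2d^{-1/4}$.*

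Neither feature depends on $\epsilon$.

### 5.2 $\mathbf h$ of higher order

For an odd integer $q$ and a random vector $\mathbf w$, consider
$$\mathbf h(\mathbf x)=\mathbb E_{\mathbf w}\big[\hat{\mathbf w}\,T(\mathbf w)^q\big]. \tag{3}$$

**Proposition 3** (Higher orders). *Let $d^{-1/2}\le\epsilon\le1/5$, and take any training set.*

*(i) Let $\mathbf w$ be uniform on the unit sphere and $q=10d+1$. Then (3) has order $10d+1$, and $\limsup_tL_t\le408\epsilon^2$.*

*(ii) Let $\mathbf w$ be the sum of $n\le d$ independent residuals and $q=18n+1$. Then (3) has order at most $20n$, and $\limsup_tL_t\le17\sqrt{d/n}$.*

## 6 Conclusion and Discussions

For Gaussian location estimation under total variation perturbations, we determined the worst-case training error of DO at every fixed feature order, up to constants. Pairs improve on single residuals by a factor of order $\sqrt d$ in squared error. Any further polynomial improvement requires an order polynomial in $d$.

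We have not determined the exact dependence on $k$. At fixed $\epsilon$, our bounds leave a gap between $1+\sqrt d/k$ and $\sqrt{d/k}$. The constants are not optimized and should not be read as predictions for small $d$. The lower bound concerns the greedy rule (1), with a worst-case training set and initialization. It does not cover jointly trained maps, or nonpolynomial operations on the averaged features such as normalization. These remain possible routes to dimension-free robustness with low-order features.

## Appendix: Proofs for Theoretical Results

We use the following standard bounds, where $\mathbf g\sim\gamma_{\mathbf 0}$:
$$\mathrm{TV}(\gamma_{\mathbf z},\gamma_{\mathbf z'})\le0.4\|\mathbf z-\mathbf z'\|,\qquad\Pr[\|\mathbf g\|>2\sqrt d]\le\mathrm e^{-d/2},\qquad\Pr[\|\mathbf g\|^2<d/2]\le\mathrm e^{-d/16}. \tag{4}$$
We write $|\nu|$ for the total mass of a positive measure $\nu$, and $[k]=\{1,\dots,k\}$.

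### A.1 Proof of Prop. 1

Fix a feature of order $k$. The finite-dimensional random vector $(\mathbf x_*\mathbf h(\mathbf 0)^\top,\ell(\mathbf x_*))$ is integrable, so its mean lies in the convex hull of its values on strict instances. Hence there are finitely many strict instances and weights $w_i>0$, summing to one, with
$$\sum_iw_i\,\mathbf x_*^{(i)}\mathbf h^{(i)}(\mathbf 0)^\top=\mathbf 0,\qquad\sum_iw_i\,\ell(\mathbf x_*^{(i)})=\mathbb E\,\ell(\mathbf x_*).$$

Choose rational weights $w_i'$ close to $w_i$ and summing to one. Replace $\mathbf x_*^{(i)}$ by $(w_i/w_i')\mathbf x_*^{(i)}$, keeping $\mu^{(i)}$ fixed. By strictness, these are still $\epsilon$-instances. With the new weights, the first identity holds exactly and the second holds to any desired accuracy.

Repeat the instances in the proportions $w_i'$, and start them all at $\mathbf 0$. The objective in (1) becomes
$$E_0+\frac1N\sum_i\|\mathbf D\mathbf h^{(i)}(\mathbf 0)\|^2+\lambda\|\mathbf D\|_F^2 .$$
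Every minimizer has $\mathbf D\mathbf h^{(i)}(\mathbf 0)=\mathbf 0$ for all $i$. No iterate moves, and the same argument applies at every step. ∎

### A.2 Proof of Prop. 2

Compare the minimizer of (1) with $s\hat{\mathbf D}$, where $s\ge0$. This gives
$$E_{t+1}\le E_t-2s\kappa(L_t-\bar L)+s^2(H+\lambda\|\hat{\mathbf D}\|_F^2).$$
Optimizing over $s$ yields $E_t-E_{t+1}\ge\kappa^2(L_t-\bar L)_+^2/(H+\lambda\|\hat{\mathbf D}\|_F^2)$. Now sum over $t$. ∎

### A.3 Two lemmas for Thm. 2

The first lemma produces any prescribed correlation from valid instances, at a cost exponential in $k$.

**Lemma 1.** *Let $\mathbf x\in\mathbb R^d$ and $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_k)$. There are strict $\epsilon$-instances $(\mathbf x_A,\mu_A)$ and weights $w_A\ge0$, indexed by $A\subseteq[k]$ and measurable in $(\mathbf x,\mathbf Y)$, such that $\|\mathbf x_A\|\le\epsilon$, $\sum_Aw_A\le(14/\epsilon)^{k+1}\|\mathbf x\|$, and*
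$$\sum_Aw_A\,\mathbf x_A\int\phi\,d\mu_A^{\otimes k}=\mathbf x\,\phi(\mathbf Y)$$
*for every bounded measurable symmetric $\phi$.*

*Proof.* For $\mathbf x=\mathbf 0$, take zero weights. Otherwise put $\boldsymbol\omega=\epsilon\mathbf x/(2\|\mathbf x\|)$, $t=\epsilon/(2k)$, and
$$\nu_A=\max(\gamma_{\boldsymbol\omega},\gamma_{-\boldsymbol\omega})+t\sum_{j\in A}\delta_{\mathbf y_j},$$
where the maximum is taken between densities. By (4), $|\nu_A|\le1+\epsilon$. So $\mu_A=\nu_A/|\nu_A|$ dominates both measures $\gamma_{\pm\boldsymbol\omega}/(1+\epsilon)$, and both pairs $(\pm\boldsymbol\omega,\mu_A)$ are strict $\epsilon$-instances.

By inclusion–exclusion, only the terms that use all $k$ indices survive in
$$\sum_A(-1)^{k-|A|}\int\phi\,d\nu_A^{\otimes k}=t^kk!\,\phi(\mathbf Y).$$
Take $\mathbf x_A=(-1)^{k-|A|}\boldsymbol\omega$ and $w_A=2\|\mathbf x\|\,|\nu_A|^k/(\epsilon\,t^kk!)$. The bound on the weights follows from $t^kk!\ge(\epsilon/2\mathrm e)^k$ and $4\mathrm e(1+\epsilon)\le14$. ∎

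We will apply Lemma 1 only on an event of exponentially small probability. The factor $1/k$ in Thm. 2 comes from the next lemma, which supplies the outlier masses. For $\xi\in\mathbb R^n$, let $\xi^{(a)}$ be $\xi$ with its $a$-th entry set to zero.

**Lemma 2.** *Let $r=50k$ and $n=4r^2$. There is a finitely supported random pair $(\xi,\theta)\in[0,\infty)^n\times\mathbb R^n$, with $\sum_a\xi_a\le5$ and $\|\theta\|\le2r$, such that*
$$\mathbb E\sum_{a=1}^n\theta_aP(\xi_a;\xi^{(a)})=\mathbb E\,\partial_tP(0;\xi) \tag{5}$$
*for every polynomial $P(t;\xi)$ of total degree at most $k$ that is symmetric in $\xi$ and vanishes at $t=0$.*

*Proof.* **Step 1: duality.** These polynomials form a finite-dimensional space. Each admissible pair $(\xi,\theta)$ defines the linear functional $P\mapsto\partial_tP(0;\xi)-\sum_a\theta_aP(\xi_a;\xi^{(a)})$, and these functionals form a compact set. We must show that its convex hull contains zero.

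Suppose it does not. Then some $P$ makes all the functionals positive. Put
$$\Gamma(\xi)=\partial_tP(0;\xi),\qquad B(\xi)=\Big(\sum_aP(\xi_a;\xi^{(a)})^2\Big)^{1/2}.$$
Optimizing over $\theta$ gives
$$\Gamma(\xi)>2rB(\xi)\ge0\qquad\text{whenever }\xi\ge0\text{ and }\textstyle\sum_a\xi_a\le5. \tag{6}$$
We show that (6) forces $\Gamma$ to grow faster than its degree allows.

**Step 2: a grid.** Let $\tau_i=\sin^2(i\pi/2r)$ for $i\in[r]$, so that $(i/r)^2\le\tau_i\le1$. Every polynomial $q$ of degree at most $7k$ satisfies
$$|q(0)|\le2\max_i|q(\tau_i)|. \tag{7}$$
Indeed, $Q(\vartheta)=q(\sin^2(\vartheta/2))$ is an even trigonometric polynomial of degree at most $7k$. Bernstein's inequality gives $\|Q'\|_\infty\le7k\|Q\|_\infty$. Every point of $[0,\pi]$ is within $\pi/r$ of some $i\pi/r$ with $i\in[r]$. Hence $\|Q\|_\infty\le\max_i|q(\tau_i)|+(7\pi/50)\|Q\|_\infty$, which implies (7).

Let $\xi^0$ contain $n_i=\lfloor(r\tau_i)^{-2}\rfloor$ copies of $\tau_i$ for each $i$. Then
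$$\sum_in_i\le r^2\sum_i i^{-4}\le2r^2,\qquad\sum_in_i\tau_i\le\sum_ii^{-2}\le2 .$$
Pad $\xi^0$ with zeros to length $2r^2$. On the set
$$Z=\Big\{\zeta\in[0,\infty)^{2r^2}:\sum_a\zeta_a\le3\Big\}$$
define $G(\zeta)=\Gamma(\xi^0,\zeta)$. This is a polynomial of degree at most $k$, and it is positive on $Z$ by (6). Let $G_*$ be its maximum over those $\zeta\in Z$ with sum at most one and at most $r^2$ nonzero entries. Let $\zeta^*$ attain this maximum.

**Step 3: an upper bound on $G$.** If $\deg q\le k$ and $x\ge k$, Lagrange interpolation at $0,\dots,k$ gives
$$|q(x)|\le\frac{(2x)^k}{k!}\max_{j=0,\dots,k}|q(j)|\le\Big(\frac{2\mathrm ex}k\Big)^k\max_{j=0,\dots,k}|q(j)|. \tag{8}$$

Suppose first that $\zeta\in Z$ has sum at most one. Keep a uniformly random set of $jr^2/k$ coordinates, and set the others to zero. A monomial in $l$ distinct coordinates survives with a probability that is a polynomial of degree $l$ in $j$. So the expected value of $G$ is a polynomial of degree at most $k$ in $j$. It lies in $(0,G_*]$ for $j=0,\dots,k$, and it equals $G(\zeta)$ at $j=2k$. By (8), $G(\zeta)\le(4\mathrm e)^kG_*$.

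For general $\zeta\in Z$, apply (8) to $x\mapsto G(x\zeta/3k)$ at $x=3k$. We obtain
$$G(\zeta)\le(24\mathrm e^2)^kG_*\qquad\text{for all }\zeta\in Z. \tag{9}$$

**Step 4: forced growth.** Let $\zeta\in Z$ have sum at most two and a zero entry. Let $\zeta^{+i}$ be obtained by changing that entry to $\tau_i$. Write $\xi=(\xi^0,\zeta)$ and $\xi^{+i}=(\xi^0,\zeta^{+i})$.

At least $n_i+1$ entries of $\xi^{+i}$ equal $\tau_i$, and setting any one of them to zero gives a permutation of $\xi$. Therefore
$$B(\xi^{+i})\ge\sqrt{n_i+1}\,|P(\tau_i;\xi)|\ge\frac{|P(\tau_i;\xi)|}{r\tau_i}.$$
Apply (7) to the polynomial $q(t)=(1-t)^{6k}P(t;\xi)/t$, which has $q(0)=G(\zeta)$. Together with (6), this gives
$$G(\zeta)\le2r\max_i\mathrm e^{-6k\tau_i}B(\xi^{+i})\le\max_i\mathrm e^{-6k\tau_i}G(\zeta^{+i}).$$
So inserting a suitable $\tau_i$ multiplies $G$ by at least $\mathrm e^{6k\tau_i}$.

Start at $\zeta^*$, and make such insertions until their sum is at least one. This takes at most $r^2$ insertions, since $\tau_i\ge r^{-2}$. Before each insertion there is thus a zero entry, and the current sum is at most two. We reach a point $\zeta\in Z$ with $G(\zeta)\ge\mathrm e^{6k}G_*$. Since $\mathrm e^6>24\mathrm e^2$, this contradicts (9). ∎

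### A.4 Proof of Thm. 2

**Step 1: construction.** Take $(\xi,\theta)$ from Lemma 2, and set
$$s=\frac\epsilon{20},\qquad\sigma^2=\frac{\epsilon^2}{4200\,k\sqrt d}.$$
Independently draw $\mathbf z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and $\mathbf g_1,\dots,\mathbf g_n\sim\gamma_{\mathbf 0}$. Define
$$\nu=\gamma_{\mathbf z}+s\sum_a\xi_a\delta_{\mathbf z+\mathbf g_a},\qquad\mu=\frac\nu{|\nu|},\qquad\boldsymbol\eta=\sigma^2\sum_a\Big(1+\frac{\theta_a}s\Big)\mathbf g_a,\qquad\mathbf x_*=\mathbf z-\boldsymbol\eta .$$

**Step 2: exact cancellation.** We claim that, for every bounded measurable $\phi$,
$$\mathbb E\Big[\mathbf x_*\int\phi\,d\nu^{\otimes k}\Big]=\mathbf 0. \tag{10}$$

Expand $\nu^{\otimes k}$ over assignments $\alpha:[k]\to\{0,1,\dots,n\}$, where $0$ selects the Gaussian component. The weight of $\alpha$ is $w_\alpha=\prod_{j:\alpha(j)\ne0}s\xi_{\alpha(j)}$. Each $\alpha$ induces a partition $\pi$ of $[k]$. Positions sent to the same atom form a block, and each position sent to $0$ is a singleton block.

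For a partition $\pi$, take standard normal vectors $\mathbf g'_b$, $b\in\pi$, independent of each other and of $\mathbf z$. Let $\mathbf Y^\pi$ be the $k$-tuple that equals $\mathbf z+\mathbf g_b'$ on block $b$. Put
$$\mathbf V_{\pi,b}=\mathbb E[\mathbf g_b'\,\phi(\mathbf Y^\pi)].$$
The centered vector $\mathbf z-\sigma^2\sum_b\mathbf g'_b$ is uncorrelated with every $\mathbf z+\mathbf g_b'$. By joint normality, it is independent of $\mathbf Y^\pi$. Hence
$$\mathbb E[\mathbf z\,\phi(\mathbf Y^\pi)]=\sigma^2\sum_{b\in\pi}\mathbf V_{\pi,b}.$$

Condition on $(\xi,\theta)$, and consider an assignment $\alpha$ that induces $\pi$. Its $k$ points are distributed as $\mathbf Y^\pi$, with $\mathbf g'_b=\mathbf g_a$ when $\alpha(b)=a\ne0$. The terms of $\boldsymbol\eta$ that belong to unused atoms contribute zero by independence. So $\alpha$ contributes to (10) the amount
$$\sigma^2w_\alpha\Big(\sum_{b:\alpha(b)=0}\mathbf V_{\pi,b}-\sum_{b:\alpha(b)\ne0}\frac{\theta_{\alpha(b)}}s\mathbf V_{\pi,b}\Big).$$

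Now fix $\pi$ and $b\in\pi$. Let $R(\xi)$ be the total weight of the assignments of $[k]\setminus b$ that induce $\pi\setminus\{b\}$. This is a symmetric polynomial of degree at most $k-|b|$. Among these assignments, those that avoid atom $a$ have total weight $R(\xi^{(a)})$. The coefficient of $\sigma^2\mathbf V_{\pi,b}$ in (10) is therefore
$$\mathbf 1_{\{|b|=1\}}\,\mathbb E R(\xi)-s^{|b|-1}\,\mathbb E\sum_a\theta_a\xi_a^{|b|}R(\xi^{(a)}).$$
It vanishes by (5), applied to $P(t;\xi)=t^{|b|}R(\xi)$. This proves (10).

**Step 3: validity with high probability.** We have $\mathrm{TV}(\mu,\gamma_{\mathbf z})\le5s=\epsilon/4$. Given $(\xi,\theta)$, the vector $\boldsymbol\eta$ is a centered isotropic Gaussian, independent of $\mathbf z$. Its coordinates have standard deviation at most
$$\sigma^2\Big(\sqrt n+\frac{\|\theta\|}s\Big)\le\frac{2100\,k\,\sigma^2}\epsilon=\frac\epsilon{2\sqrt d}.$$
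By (4), the event $\mathcal B=\{\|\boldsymbol\eta\|>\epsilon\}$ has probability at most $\mathrm e^{-d/2}$. Outside $\mathcal B$, we have $\mathrm{TV}(\mu,\gamma_{\mathbf x_*})\le0.65\epsilon$, so the instance is strict.

Given $(\xi,\theta)$, the vector $\mathbf x_*$ is also a centered isotropic Gaussian, with coordinate variance between $\sigma^2$ and $1$. Thus
$$\mathbb E\|\mathbf x_*\|^2\le d,\qquad\Pr[\|\mathbf x_*\|^2<\sigma^2d/2]\le\mathrm e^{-d/16}.$$

**Step 4: removing the exceptional event.** Give the pair $(\mathbf x_*,\mu)$ the weight $W=|\nu|^k\in[1,2^k]$. Then (10) reads
$$\mathbb E\Big[W\mathbf x_*\int\phi\,d\mu^{\otimes k}\Big]=\mathbf 0.$$
On $\mathcal B$, draw $\mathbf Y\sim\mu^{\otimes k}$. Replace the pair by the instances that Lemma 1 provides for $(\mathbf x_*,\mathbf Y)$, with weights $Ww_A$. This preserves the last identity for symmetric $\phi$. It therefore preserves it for all $\phi$, since integration against $\mu^{\otimes k}$ depends only on the symmetrization of $\phi$.

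All instances are now strict. By the Cauchy–Schwarz inequality, the replacements have total expected weight at most
$$2^k(14/\epsilon)^{k+1}\sqrt d\,\mathrm e^{-d/4}=\exp\big(-d/4+O(\sqrt d\log d)\big),$$
where we used $k\le\sqrt d$ and $1/\epsilon\le\sqrt d$. For large $d$, this is at most $\mathrm e^{-d/16}$. The retained instances have total weight at least $1/2$. Those among them with $\|\mathbf x_*\|^2<\sigma^2d/2$ have weight at most $2^k\mathrm e^{-d/16}$.

Normalize the weights to a probability distribution. It is $k$-blind, and for large $d$,
$$\Pr[\|\mathbf x_*\|^2<\sigma^2d/2]\le2(2^k+1)\mathrm e^{-d/16}\le\mathrm e^{-d/20}.$$
Finally, $\sigma^2d/2=\epsilon^2\sqrt d/(8400k)$. ∎

### A.5 Proof of Thm. 3

Fix an instance and a point $\mathbf x$. Put
$$\mathbf e=\mathbf x-\mathbf x_*,\qquad\rho=\|\mathbf e\|,\qquad m=\frac{\ell(\mathbf e)}{\sqrt d}=\frac{\rho^2}{\max(\rho,\sqrt d)},\qquad p(\mathbf u)=\mathbf e^\top\hat{\mathbf u}.$$
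We may assume $\rho>0$. Note that $\rho\le m+d^{1/4}\sqrt m$.

As in Sec. 5, $\mu$ now denotes the law of the residual. With $\gamma=\gamma_{\mathbf e}$, the Jordan decomposition gives $\mu=\gamma+\mu_+-\mu_-$, where $\mu_+\le\mu$, $\mu_-\le\gamma$, and $|\mu_\pm|\le\epsilon$. Let $\Psi(t)=\mathbb E\operatorname{sgn}(t+g)$ for a standard normal $g$. This function is odd and concave on $[0,\infty)$, with $|\Psi(t)|\ge\frac12\min(|t|,1)$ and $\Psi(2)>0.95$. We have
$$T(\mathbf w)=\Psi(p(\mathbf w))+\beta(\mathbf w),\qquad\beta(\mathbf w)=\int\operatorname{sgn}(\mathbf w^\top\mathbf u)\,d(\mu_+-\mu_-)(\mathbf u),\qquad|\beta|\le2\epsilon. \tag{11}$$

**Lemma 3.** *The following estimates hold.*

*(a) $\int p\,d\gamma\ge m/30$ and $\gamma(p\ge m/2)\ge1/4$.*

*(b) $\int p^2d\gamma\le4m^2$ if $\rho\ge1$, and $\int p^2d\gamma\le4\epsilon m$ if $\rho\le1$.*

*(c) If $\rho\le1$, then $K(\mathbf w)=\int p(\mathbf u)\operatorname{sgn}(\mathbf u^\top\mathbf w)\,d\gamma(\mathbf u)$ satisfies $|K(\mathbf w)|\le5\epsilon|p(\mathbf w)|$.*

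*Proof.* We use the fact that $\mathbb E[\operatorname{sgn}S\mid|S|]=\tanh(t|S|)$ for $S\sim\mathcal N(t,1)$.

(a) Under $\gamma$, $p=\rho S/\sqrt{S^2+X}$, with independent $S\sim\mathcal N(\rho,1)$ and $X\sim\chi^2_{d-1}$. Hence
$$\int p\,d\gamma=\rho\,\mathbb E\frac{|S|\tanh(\rho|S|)}{\sqrt{S^2+X}}.$$
The event $\{S\ge\rho+1,\ X\le2d\}$ has probability at least $1/15$. Since $\tanh\rho\ge\rho/(1+\rho)$, on this event the fraction is at least
$$\frac\rho{\sqrt{(\rho+1)^2+2d}}\ge\frac\rho{2\max(\rho,\sqrt d)}.$$
This proves the first claim. For the second, $p\ge m/\sqrt3$ on $\{S\ge\rho,\ X\le2d\}$, which has probability at least $1/4$.

(b) Let $\mathbf v$ be a unit vector. Bound $\|\mathbf u\|^2$ from below by its part in a $(d-2)$-dimensional subspace orthogonal to $\mathbf e$ and $\mathbf v$. That part is a $\chi^2_{d-2}$ variable independent of $\mathbf v^\top\mathbf u$, and its reciprocal has mean $1/(d-4)\le2/d$. Therefore
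$$\int(\mathbf v^\top\hat{\mathbf u})^2d\gamma\le\min\{1,\,2(1+\rho^2)/d\}. \tag{12}$$
Take $\mathbf v=\hat{\mathbf e}$ and use $d^{-1/2}\le\epsilon$.

(c) Assume $\mathbf w\ne\mathbf 0$. Put $\mathbf v=\hat{\mathbf w}$, $t=p(\mathbf w)$, $\mathbf e_\perp=\mathbf e-t\mathbf v$, and $S=\mathbf v^\top\mathbf u\sim\mathcal N(t,1)$. The quantity $\mathbf e_\perp^\top\hat{\mathbf u}$ depends on $S$ only through $|S|$. Thus
$$K(\mathbf w)=t\,\mathbb E|\mathbf v^\top\hat{\mathbf u}|+\mathbb E\big[\mathbf e_\perp^\top\hat{\mathbf u}\,\tanh(t|S|)\big].$$
By (12), the Cauchy–Schwarz inequality, and $\mathbb ES^2\le2$, we get $|K(\mathbf w)|\le(2+2\sqrt2)|t|/\sqrt d\le5\epsilon|t|$. ∎

**Proof of Thm. 3(i).** We have $\mathbf e^\top\mathbf h_1\ge\int p\,d\gamma-2\epsilon\rho$. If $\epsilon\le10^{-6}$, then Lemma 3(a) and $\rho\le m+d^{1/4}\sqrt m$ give
$$\mathbf e^\top\mathbf h_1\ge m/50-100\epsilon^2\sqrt d.$$
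For larger $\epsilon$, use $p(\mathbf e+\mathbf g)\ge\rho-2\|\mathbf g\|$ to get $\mathbf e^\top\mathbf h_1\ge\frac35m-2\sqrt d$. In both cases, (2) holds with $\hat{\mathbf D}=\mathbf I$ and $\bar L=C\epsilon^2d$. Apply Prop. 2. ∎

**Proof of Thm. 3(ii).** Take $\hat{\mathbf D}=[\tau\mathbf I\ \ \mathbf I]$, with $\tau$ chosen below. Then
$$\mathbf e^\top\hat{\mathbf D}\mathbf h=\int p\,\big(\tau+\Psi(p)+\beta\big)\,d\mu .$$

*Case 1: $\epsilon>10^{-6}$.* Let $\tau=1/2$. The integrand is at least $p/10$ for $p\ge0$, at least $-2$ for $-2<p<0$, and nonnegative for $p\le-2$. By Lemma 3(a), $\mu(p\ge m/2)\ge1/20$. Hence $\mathbf e^\top\hat{\mathbf D}\mathbf h\ge m/400-2$.

*Case 2: $\epsilon\le10^{-6}$.* Let $\tau=210\epsilon$ and $U=\int|p|\,d(\mu_++\mu_-)$. Lemma 3(a) gives
$$\tau\int p\,d\mu\ge7\epsilon m-210\epsilon U.$$
If $\rho\ge1$, then $|\int p\beta\,d\gamma|\le4\epsilon m$ by Lemma 3(b). If $\rho\le1$, then Fubini's theorem and Lemma 3(c) give
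$$\Big|\int p\beta\,d\gamma\Big|=\Big|\int K\,d(\mu_+-\mu_-)\Big|\le5\epsilon U.$$
In either case, $|\int p\beta\,d\mu|\le4\epsilon m+7\epsilon U$. Since $p\Psi(p)\ge0$ and $\mu\ge\mu_+$, it follows that
$$\mathbf e^\top\hat{\mathbf D}\mathbf h\ge3\epsilon m+\int\big(p\Psi(p)-217\epsilon|p|\big)\,d\mu_+-217\epsilon\int|p|\,d\mu_- .$$
The first integrand is at least $-(217\epsilon)^2/2$. By the Cauchy–Schwarz inequality and Lemma 3(b), $\int|p|\,d\mu_-\le2\sqrt\epsilon\,m+2\epsilon\sqrt m$. Also $434\sqrt\epsilon\le1$ and $434\epsilon^2\sqrt m\le\epsilon m+217^2\epsilon^3$. Combining these bounds,
$$\mathbf e^\top\hat{\mathbf D}\mathbf h\ge\epsilon m-2\cdot217^2\epsilon^3 .$$

In both cases, $\mathbf e^\top\hat{\mathbf D}\mathbf h\ge\epsilon m/400-C\epsilon^3$. An error of norm at most $c\,\epsilon^2d^{-1/4}$ in $\mathbf h$ changes the left side by at most
$$2c\,\epsilon^2(m+\sqrt m)\le3c\,\epsilon m+c\,\epsilon^3,$$
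which is absorbed when $c$ is small. So (2) holds with $\kappa=\epsilon/(800\sqrt d)$, $\bar L=C\epsilon^2\sqrt d$, $H=4$, and $\|\hat{\mathbf D}\|_F^2\le2d$. By Prop. 2, the number of $t$ with $L_t>2\bar L$ is at most
$$\frac{E_0(4+2\lambda d)}{\kappa^2\bar L^2}\le\frac{CE_0(1+\lambda d)}{\epsilon^6}.\qquad∎$$

### A.6 Proof of Prop. 3

The stated orders follow by writing $T^q$ as an integral over $q$ residuals. We keep the notation of A.5 and verify (2) with $\hat{\mathbf D}=\mathbf I$ and $H=1$. Here $\mathbf e^\top\mathbf h=\mathbb E[pT^q]$, where $p$ and $T$ are evaluated at $\mathbf w$.

If $pT<0$, then (11) gives $|T|+|\Psi(p)|\le2\epsilon$, and so $|p|\le4\epsilon$. If $p\ge10\epsilon$, concavity gives $\Psi(p)\ge5\epsilon\Psi(2)\ge4.5\epsilon$. Thus
$$pT^q\ge-4\epsilon(2\epsilon)^q\ \text{ always},\qquad pT^q\ge p\,(5/4)^q(2\epsilon)^q\ \text{ if }p\ge10\epsilon. \tag{13}$$

(i) The unit sphere has a $1$-net with at most $3^d$ points, so $\Pr[p\ge\rho/2]\ge3^{-d}$. Also $3^{-d}(5/4)^q\ge3^d\ge d$. By (13) and $d^{-1/2}\le\epsilon$,
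$$\frac{\mathbf e^\top\mathbf h}{(2\epsilon)^q}\ge\frac{d\rho}2\,\mathbf 1_{\{\rho\ge20\epsilon\}}-4\epsilon\ge\frac{\sqrt d}2\big(\ell(\mathbf e)-408\epsilon^2\big).$$

(ii) It suffices to treat $\epsilon=1/5$. Suppose $\rho^2\ge16\sqrt{d/n}$, which implies $\rho\ge4$. Decompose $\mathbf u=S\hat{\mathbf e}+\mathbf u_\perp$, and let $\mu'$ be the image of $\mu$ under $\mathbf u_\perp\mapsto-\mathbf u_\perp$. Restrict the measure $\min(\mu,\mu',\gamma)$ to the set
$$\{S\ge\rho/2,\ \|\mathbf u_\perp\|^2\le4d\},$$
and call the result $\nu$. This set has $\gamma$-measure at least $0.7$, so $|\nu|\ge0.7-2\epsilon=0.3$. Moreover, $\nu\le\mu$, and $\mathbf u_\perp$ has mean zero under $\nu/|\nu|$ by symmetry.

For $n$ independent draws from $\nu/|\nu|$, Markov's inequality gives $\|\sum_j\mathbf u_{j,\perp}\|^2\le8nd$ with probability at least $1/2$. Hence, with $\mu^{\otimes n}$-probability at least $0.3^n/2$,
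$$p(\mathbf w)\ge\frac{\rho^2}{\sqrt{\rho^2+32d/n}}\ge\max\Big\{2,\ \frac{\ell(\mathbf e)}{6\sqrt d}\Big\}.$$
We also have $0.3^n(5/4)^q\ge16^n\ge12\sqrt n$. So for every $\rho$, (13) gives
$$\frac{\mathbf e^\top\mathbf h}{0.4^q}\ge\sqrt{\frac nd}\,\ell(\mathbf e)\,\mathbf 1_{\{\rho^2\ge16\sqrt{d/n}\}}-1\ge\sqrt{\frac nd}\Big(\ell(\mathbf e)-17\sqrt{\frac dn}\Big).$$
Prop. 2 completes both parts. ∎

### A.7 Proof of Thm. 1

**Upper bounds.** The quantity $\mathcal E_k$ is nonincreasing in $k$. Thm. 3 gives $\mathcal E_1\le C\epsilon^2d$ and $\mathcal E_k\le C\epsilon^2\sqrt d$ for $k\ge2$. The latter implies $\mathcal E_k\le C\sqrt{d/k}$ for $2\le k<20$. For $20\le k\le10d$, use Prop. 3(ii) with $n=\lfloor k/20\rfloor$. For $k>10d$, use Prop. 3(i).

**Lower bound in (i).** Put $\epsilon'=\epsilon/2$, $q=\epsilon'/(1-\epsilon')$, and $\sigma^2=q^2/(1-q^2)$. Draw $\mathbf x_*\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, and let
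$$\mu=(1-\epsilon')\gamma_{\mathbf x_*}+\epsilon'\delta_{-\mathbf x_*/q}.$$
A point $\mathbf y$ from either component has marginal law $\mathcal N(\mathbf 0,(1+\sigma^2)\mathbf I)$. The conditional mean of $\mathbf x_*$ is $q^2\mathbf y$ for the first component and $-q\mathbf y$ for the second. Since $(1-\epsilon')q^2=\epsilon'q$, the instance is $1$-blind. It is strict, and (4) gives $\mathbb E\,\ell(\mathbf x_*)\ge c\,\epsilon^2d$. Apply Prop. 1.

**Lower bounds in (ii) and (iii).** Take $\mu=\gamma_{\mathbf 0}$ and $\mathbf x_*=\pm\epsilon\mathbf v$, with a fixed unit vector $\mathbf v$ and a uniformly random sign. This instance is strict and $k$-blind for every $k$, so $\mathcal E_k\ge\epsilon^2$ by Prop. 1. This proves the lower bound in (iii), and in (ii) when $k>\sqrt d$ or $d<d_0$. In the remaining case, Thm. 2 and Prop. 1 also give $\mathcal E_k\ge c\,\epsilon^2\sqrt d/k$, and averaging the two bounds proves (ii). ∎
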